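\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\mathcal{A}}
\newcommand{\defeq}{\coloneqq}

\title{Many Steps, One Verdict: A Sharp Horizon Limit for\\ Outcome-Verified Memory under Zipf Demand and Changing Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that builds its memory from verified traces needs that memory to produce the traces. We determine when this loop can keep up with changing facts. In our model a task needs on the order of $m$ templates, sampled independently from a Zipf law with exponent $s>1$. A step reasoned afresh is right with a fixed probability, and the agent cannot tell whether it is. Each template changes at rate $\nu\to0$ per audited task. Each task is attempted once, and an exact verifier reports only whether all its steps are right. We prove that storing the steps of solved tasks is optimal among all policies, and that its long-run accuracy has a sharp threshold at $m=u_c\,(\ln\frac1\nu)^{2-1/s}$, with $u_c$ explicit. At any fixed fraction of this horizon, accuracy tends to $1$. Any fixed factor above it, no policy is more than $1+o(1)$ times as accurate as an agent with no memory, even if it starts from a perfect library and every change is announced. Verifying each step would support horizons of order $\nu^{-(1-1/s)}$. Far above the threshold and up to an explicit tipping point of that order, a perfect library works for a time $\exp(\Theta(\ln^2\frac1\nu))$ and then collapses. We find the constant in this exponent, and show that the same constant gives the least share of step-level audits that keeps the memory useful.
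\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{A memory is made of solved problems.} Skill libraries and self-training loops keep what a verifier has accepted \citep{ellis2021,zelikman2022,wang2024}. \citet{zhou2026} call the reuse of a stored derivation as a single step \emph{reasoning contraction}, and ask how far it can go when facts change. Their answer is a power law. Under Zipf demand with exponent $s$, the share of queries that a safe memory must leave to live reasoning scales as $\nu^{1-1/s}$, where $\nu$ is the rate of change. That theorem assumes that a candidate memory is always available and that each template gets its own verified outcomes. The authors note that real candidates come from successful traces, and they leave a formation-aware limit as their first direction for future work.

\paragraph{Long tasks close a feedback loop.} Formation matters most when a task uses many templates and only the final result is checked. One wrong step then spoils the whole trace. A change removes a memory, which makes verified traces rarer, which slows the repair of every other memory. The supply of evidence now depends on the library that it is meant to maintain. We ask how long a task can be before this loop fails.

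\paragraph{The sustainable horizon is polylogarithmic.} If every step is verified, memory supports tasks with order $\nu^{-(1-1/s)}$ templates, as the power law suggests (Proposition~\ref{prop:step}). With one verdict per task, the long-run limit in our model is
\[
m_c=u_c\,\bigl(\ln\tfrac1\nu\bigr)^{2-1/s},
\]
and the transition is sharp (Theorem~\ref{thm:limit}). At $0.99\,m_c$, the best policy solves almost every task as $\nu\to0$. At $1.01\,m_c$, its accuracy is asymptotically that of an agent with no memory, which is exponentially small in $m$. The converse covers all policies, including those that mine failed traces for evidence (Theorem~\ref{thm:optimal}).

\paragraph{A good library hides the limit.} A perfect library keeps working far beyond $m_c$, up to a tipping point of order $\nu^{-(1-1/s)}$, and it outlives its own facts many times over. It fails when logarithmically many popular templates happen to change in quick succession. We determine this lifetime to first order in the exponent (Theorem~\ref{thm:lifetime}, Table~\ref{tab:phases}).

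\paragraph{The recipe.} In this intermediate range, rare bursts of step-level audits keep the memory useful indefinitely. The share of such audits that is needed is smaller than every power of $\nu$, and our upper and lower bounds on it agree to first order in the exponent (Theorem~\ref{thm:recipe}).

\paragraph{Contributions and what is new.} The results assume independent changes at a common rate, steps whose correctness only the verifier can see, and tasks that the agent can neither choose nor replay. The rates also assume independent Zipf sampling within a task and are asymptotic as $\nu\to0$. (1)~\emph{An optimal policy}: storing the steps of solved tasks dominates every other policy, for any task distribution. (2)~\emph{A formation-aware limit}: the sharp threshold $m_c$, with its constant. (3)~\emph{The dynamics beyond the limit}: the accuracy, tipping point and lifetime of a perfect library. (4)~\emph{The price of avoiding collapse}, in step-level audits.

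\begin{table}[t]
\centering
\small
\begin{tabular}{@{}lll@{}}
\toprule
Horizon $m$ & Best long-run accuracy & Fate of a perfect library\\
\midrule
$m\sim u\,\ell^{2-1/s}$, $0<u<u_c$ & $1-o(1)$ & accuracy stays $1-o(1)$\\
$m\gg\ell^{2-1/s}$, $\mu<1/(e\gamma)$ & $(1+o(1))A_0$ & lasts $\exp\bigl((1+o(1))L^2/(2c)\bigr)$\\
$\mu>1/(e\gamma)$ & $(1+o(1))A_0$ & accuracy vanishes once $t\gg1/\nu$\\
\bottomrule
\end{tabular}
\caption{\textbf{One verdict per task gives three phases.} Here $\ell=\ln(1/\nu)$, $L=\ln(1/(\nu m))$ and $\gamma=1-1/s$. A live step is right with probability $e^{-c}$, $A_0$ is the accuracy without memory, and $\mu\propto m\nu^{\gamma}$ is the load \eqref{eq:load}.}
\label{tab:phases}
\end{table}

\section{Contraction inside long tasks}
\label{sec:setting}

\paragraph{Tasks and templates.} Audited tasks arrive as a Poisson process of rate $1$. Unaudited tasks reveal nothing, so we omit them. Tasks are i.i.d.\ finite sets $T\subset\N$ of templates. Template $i$ belongs to $T$ independently with probability
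\[
w_i=1-e^{-z_i},\qquad z_i=(m/i)^s,\qquad s>1,\ m\ge1 .
\]
Equivalently, $T$ is the set of distinct templates in a Poisson number of Zipf queries. Its mean size is asymptotic to $\Gamma(1-1/s)\,m$, and we call $m$ the \emph{horizon}.

\paragraph{Candidates and changes.} A \emph{live call} on template $i$ returns a new \emph{candidate} derivation. It is valid with probability $a\in(0,1)$, independently of everything else, and the agent does not see whether it is. Each template changes at the points of its own Poisson process of rate $\nu$. A change permanently invalidates all existing candidates for that template, and we then call them \emph{expired}. Nothing else affects validity. All changes are announced, and live calls and storage are free. The agent starts with a candidate known to be valid for each template in a set $K_0$. The \emph{perfect library} is $K_0=\N$.

\paragraph{Audits.} When a task arrives, the agent submits one candidate, new or stored, for each of its templates. The task \emph{succeeds} if all of them are valid. An \emph{outcome audit} reveals only whether it succeeded. A \emph{step audit} also labels each submitted candidate as valid or invalid. Unless stated otherwise, each task is attempted once and gets an outcome audit.

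A policy is any non-anticipating, possibly randomized, rule for making calls and submissions. Its accuracy at time $t$ is the probability that a task arriving at $t$ succeeds. Its long-run accuracy is $\limsup_{t\to\infty} t^{-1}\E[\text{successes up to }t]$. We write $\Acc^\star$ for the best long-run accuracy under outcome audits.

\paragraph{Notation.} We fix $a$ and $s$, let $m=m(\nu)$, and take limits as $\nu\to0$. Put
\begin{gather*}
\gamma=1-\tfrac1s,\qquad c=\ln\tfrac1a,\qquad \ell=\ln\tfrac1\nu,\qquad L=\ln\tfrac1{\nu m},\\
\varphi(x)=-\ln\bigl(a+(1-a)e^{-x^{-s}}\bigr),\qquad C=\int_0^\infty\varphi(x)\,dx<\infty ,
\end{gather*}
and $\varphi_i=\varphi(i/m)=-\ln(1-(1-a)w_i)$. An agent that holds valid candidates for the templates in $K$, and calls live for the others, succeeds with probability
\[
A(K)=\E\,a^{|T\setminus K|}=e^{-\Phi(K)},\qquad \Phi(K)\defeq\sum_{i\notin K}\varphi_i .
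\]
The accuracy without memory is $A_0=A(\emptyset)=e^{-Cm+O(1)}$.

\paragraph{The step-verified benchmark.} When the limit exists, define the \emph{formation load}
\begin{equation}
\mu\defeq\frac{(1-a)\,\pi}{a^{\gamma}\,s\sin(\pi/s)}\ \lim_{\nu\to0}m\,\nu^{\gamma}.
\label{eq:load}
\end{equation}

\begin{proposition}[Step audits support a polynomial horizon]
\label{prop:step}
Let $\mu<\infty$. If every task gets a step audit, storing the candidates labeled valid gives long-run accuracy at least $e^{-\mu}-o(1)$.
\end{proposition}

This is the counterpart, in our model, of the Zipf law of \citet{zhou2026}. Their certification factor is absent because one exact label settles a candidate here. The limits below therefore come from formation alone.

\section{Failed traces cannot help}
\label{sec:optimal}

The policy \emph{store-on-success} keeps every candidate of a successful task until its template changes, and calls live for all other templates. It never reuses an invalid memory. Its library $K_t$ is a Markov chain. Each template leaves at rate $\nu$, and an arriving task $T$ moves $K$ to $K\cup T$ with probability $a^{|T\setminus K|}$.

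\begin{theorem}[Store-on-success is optimal]
\label{thm:optimal}
Under outcome audits, every policy can be coupled with store-on-success, started from the same library, so that each task solved by the policy is also solved by store-on-success.
\emph{When it applies:} the candidates, changes and audits of Section~\ref{sec:setting}, with i.i.d.\ finite tasks from any distribution.
\end{theorem}

\paragraph{Why failures are useless.} A failure does carry information: some submitted candidate is invalid. But any collection of such statements is a decreasing event. By the inequality of \citet{harris1960}, it cannot raise the probability that a given set of unconfirmed candidates is valid, so fresh calls are always at least as good. \emph{Why it matters:} the optimal control problem, whose state is a posterior over all stored candidates, reduces to one monotone Markov chain. No vote counter or credit-assignment scheme can do better.

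\section{The price of one verdict: how long can a task be?}
\label{sec:limit}

\begin{theorem}[Formation-aware limit of contraction]
\label{thm:limit}
Let
\[
u_c\defeq\frac{s}{C\,\bigl(2c(s-1)\bigr)^{1-1/s}} .
\]
\emph{(i) Below the threshold, memory solves almost every task.} If $m/\ell^{2-1/s}\to u\in(0,u_c)$, then $\Acc^\star\to1$.

\noindent\emph{(ii) Above it, memory gains nothing.} If $\liminf m/\ell^{2-1/s}>u_c$, then $\Acc^\star=(1+o(1))A_0$. From the empty library, every policy has accuracy at most $(1+o(1))A_0$ at all times.

\noindent\emph{When it applies:} the model of Section~\ref{sec:setting} with outcome audits. The long-run statements hold for every initial library.
\end{theorem}

\paragraph{Why $\ell^{2-1/s}$.} The long run is decided by a race between two rare events. We describe them informally here and prove the theorem in Appendix~\ref{app:limit}.

The first is \emph{collapse}. The most popular templates occur in almost every task. If $j$ of them are missing, successes arrive at rate about $a^j$, while further ones go missing at a rate of order $\nu m$. Changes outpace successes once $j\approx L/c$. The chance of getting that far is about
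\[
\prod_{j<L/c}\frac{\nu m}{a^j}\approx\exp\Bigl(-\frac{L^2}{2c}\Bigr),
\]
and $L\sim\ell$ when $m$ is polylogarithmic.

The second is \emph{rebuilding}. From an empty library, the agent must solve $n$ tasks within about one fact lifetime $1/\nu$. Each template in their union has to be derived correctly once, so this has weight about
\[
\nu^{-n}\,\E\,a^{|T_1\cup\dots\cup T_n|}\approx\exp\bigl(n\ell-Cmn^{1/s}\bigr).
\]
The library grows unaided once $n$ passes the minimum of this expression. For $m=u\ell^{2-1/s}$ the minimum is $\exp(-b(u)\ell^2)$, where
\begin{equation}
b(u)\defeq\max_{\kappa>0}\bigl(Cu\kappa^{1/s}-\kappa\bigr)=(s-1)\kappa_u,\qquad \kappa_u\defeq(Cu/s)^{1/\gamma}.
\label{eq:barrier}
\end{equation}
The two exponents agree when $b(u)=1/(2c)$, which is $u=u_c$. For $s=2$ and $a=\frac12$ the threshold is about $1.58\,\ell^{3/2}$, against order $\nu^{-1/2}$ with step audits.

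\begin{corollary}[Retries buy only logarithms]
\label{cor:retry}
Allow up to $R=R(\nu)\ge1$ attempts on each task when it arrives, each with an outcome audit. If $\liminf m/(\ln(R/\nu))^{2-1/s}>u_c$, every policy has long-run accuracy at most $(1+o(1))RA_0$, which tends to $0$.
\end{corollary}

\emph{Why it matters:} more traffic and more verifier calls enter the limit only inside a logarithm. Finer feedback changes its order of growth.

\section{A perfect library is metastable}
\label{sec:lifetime}

The long run can be far away. Let $\Acc(t)$ be the best accuracy at time $t$ when the agent starts from the perfect library. For $\mu<1/(e\gamma)$, let $\lambda_\mu\in[0,1/\gamma)$ be the smallest solution of
\begin{equation}
\lambda=\mu\,e^{\gamma\lambda}.
\label{eq:fixed}
\end{equation}

\begin{theorem}[Plateau, lifetime and tipping point]
\label{thm:lifetime}
Let $m/\ell^{2-1/s}\to\infty$ with formation load $\mu\in[0,\infty)$. Fix $\eta\in(0,1)$, and let $t=t(\nu)$ satisfy $\nu t\to\infty$.

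\noindent\emph{(i)} If $\mu<1/(e\gamma)$, then
\[
\Acc(t)\to
\begin{cases}
e^{-\lambda_\mu}&\text{if }\ln t\le(1-\eta)L^2/(2c),\\
0&\text{if }\ln t\ge(1+\eta)L^2/(2c).
\end{cases}
\]
\emph{(ii)} If $\mu>1/(e\gamma)$, then $\Acc(t)\to0$.

\noindent\emph{When it applies:} the model of Section~\ref{sec:setting} with outcome audits and $K_0=\N$.
\end{theorem}

\paragraph{Reading the law.} If verified traces arrive at rate $\rho$, the missing templates settle at $\Phi=\mu\rho^{-\gamma}$. This is the Zipf power law with the audit rate multiplied by $\rho$. Under outcome audits $\rho=e^{-\Phi}$, which gives \eqref{eq:fixed}. Its solutions disappear at $\mu=1/(e\gamma)$, where the plateau drops from $e^{-s/(s-1)}$ to $0$. The height of this drop depends only on the demand exponent. \emph{Why it matters:} for $\ell^{2-1/s}\ll m\ll\nu^{-\gamma}$, an evaluation that starts from a perfect library and lasts any fixed power of $1/\nu$ reports accuracy near $1$. The long-run accuracy of the same system is exponentially small in $m$.

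\section{The recipe: rare bursts of step audits}
\label{sec:recipe}

Now let the policy request a step audit on any task, even just after seeing its outcome. Its \emph{step-audit share} is $\theta=\limsup_{t\to\infty}t^{-1}\E[\text{step audits up to }t]$.

\begin{theorem}[Least share of step audits]
\label{thm:recipe}
Let $m/\ell^{2-1/s}\to\infty$ with formation load $\mu<1/(e\gamma)$, and fix $\eta\in(0,1)$.

\noindent\emph{(i) No policy needs much less.} If $\theta\le\exp(-(1+\eta)L^2/(2c))$, the long-run accuracy tends to $0$.

\noindent\emph{(ii) A periodic schedule suffices.} Alternate a time $\ell/\nu$ of step audits with a time $\exp((1-\frac\eta2)L^2/(2c))$ of outcome audits, and store every candidate shown to be valid. For small $\nu$ this has $\theta\le\exp(-(1-\eta)L^2/(2c))$, and its long-run accuracy is at least $e^{-\lambda_\mu}-o(1)$.

\noindent\emph{When it applies:} the model of Section~\ref{sec:setting}, with any initial library.
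\end{theorem}

\paragraph{Why so few.} One burst rebuilds the library, and outcome audits then maintain it for the lifetime in Theorem~\ref{thm:lifetime}. Conversely, a step audit can do no more than restore a perfect library, so it buys at most one such lifetime. \emph{Why it matters:} for $\ell^{2-1/s}\ll m\ll\nu^{-\gamma}$, a share of step audits below every power of $\nu$ raises the long-run accuracy from $e^{-Cm+O(1)}$ to $1-o(1)$.

\section{Related work and what is new}
\label{sec:related}

\emph{Limits of memory.} We take templates, Poisson changes and Zipf demand from \citet{zhou2026}. In their limit, templates do not interact. The exponent $1-1/s$ is that of occupancy sums \citep{karlin1967} and of learning curves with one skill per example \citep{hutter2021,michaud2023}. \citet{liao2024} and \citet{nayak2024} obtain thresholds for learning from multi-skill examples by peeling, with a fixed set of skills. \citet{wu2026} schedule rechecks that resolve individual memory items. New here is a limit in which the library controls its own supply of evidence while changes erode it.

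\emph{Outcome and process feedback.} The two were compared empirically by \citet{uesato2022} and \citet{lightman2024}. \citet{jia2025} show that, under coverage assumptions, they differ statistically by at most polynomial factors. \citet{chen2025} give an exponential separation for online learning in a particular family of decision processes, and \citet{emadi2026} derives a critical horizon for outcome-based credit assignment. These works concern a fixed target, and it is no surprise that long tasks are hard to learn from scratch. Our converse concerns \emph{keeping} a skill set, and it holds when the agent begins with every skill.

\emph{Metastability.} Collapse through a self-reinforcing loss of throughput is classical in random-access channels \citep{kleinrock1975}. It is also studied in distributed systems \citep{bronson2021,alvaro2025} and in the operating loop of AI systems \citep{vanrooyen2026}. Thresholds and lifetimes for cooperative repair of identical units appear in \citet[Section~16.5]{packaging2026}. Comparing two escape exponents is the standard way to locate a phase transition \citep{olivieri2005}, and monotone coupling and exponential tilting are standard tools. Our contribution is the reduction of all memory policies to one chain, and the two sharp exponents of that chain.

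\section{Conclusion}

In our model, a memory that learns only from the verdicts of long Zipf tasks sustains horizons up to $u_c(\ln\frac1\nu)^{2-1/s}$, and no policy sustains more. Three lessons follow within the model. (1)~Storing the steps of solved tasks already makes the best use of outcome feedback. (2)~A library that has worked for many fact lifetimes may still be unable to recover from a loss, so evaluations should test recovery as well as retention. (3)~Below the tipping point, rare bursts of step-level verification are enough to sustain polynomial horizons.

\section*{Limitations}

\paragraph{Scope.} This paper is theoretical and reports no experiments. The error terms may vanish slowly, so the constants are not predictions for a given system. Several assumptions matter to the converse. The agent gets no signal of validity other than the verifier, such as agreement between samples. It cannot replay old tasks or construct its own. Short tasks are exponentially rare, whereas a steady supply of them would act much like step audits. Popular templates change as often as rare ones. The positive results use an exact verifier and announced changes. We do not treat the critical cases $u=u_c$ and $\mu=1/(e\gamma)$.

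\paragraph{Future work.} Natural next steps are task mixtures with several horizons, replay from a bounded archive, and memories that need repeated audits before they can be trusted.

\appendix

\section{Proofs for Section~\ref{sec:optimal}}
\label{app:optimal}

We use the inequality of \citet{harris1960}: for finitely many independent bits, an increasing event $E$ and a decreasing event $F$ satisfy $\P(E\cap F)\le\P(E)\P(F)$.

Call an unexpired candidate \emph{confirmed} if it was in the initial library, was part of a success, or was labeled valid by a step audit. Let $K'$ be the set of templates for which the policy has a confirmed candidate.

\begin{lemma}[No evidence beats a fresh call]
\label{lem:harris}
For any policy and any mixture of outcome and step audits, the conditional probability that a submission for task $T$ succeeds, given the history and the submission, is at most $a^{|T\setminus K'|}$.
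\end{lemma}

\begin{proof}
Give each candidate from a live call a bit that records whether it was valid when drawn. These bits are i.i.d.\ Bernoulli$(a)$, and only finitely many have been submitted. Condition on the tasks, the changes and the policy's randomness. The policy's choices are then functions of earlier feedback. So the bit vectors consistent with the history are exactly those in which
\begin{itemize}
\item every bit used in a success is $1$, and every bit labeled while unexpired equals its label; and
\item every failed submission without an expired candidate contains a $0$.
\end{itemize}
The first condition fixes some bits. Call the others \emph{free}. The second condition is a decreasing event in the free bits.

The candidate submitted for $i\in T\setminus K'$ is not confirmed. Hence it is expired, or its bit is fixed to $0$, or its bit is free. In the first two cases the submission fails. Otherwise, success requires $|T\setminus K'|$ distinct free bits to equal $1$. This is an increasing event, so Harris's inequality gives the bound.
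\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
Use the same tasks and changes for both policies, and attach an independent uniform $V\in[0,1]$ to each task. Let the given policy succeed when $V$ is below its conditional success probability. Let store-on-success, with library $K$, succeed when $V<a^{|T\setminus K|}$. Each policy then observes a process with the correct law. If $K'\subseteq K$, Lemma~\ref{lem:harris} shows that a success of the first is a success of the second. Tasks and changes therefore both preserve $K'\subseteq K$.
\end{proof}

We call this use of common tasks, changes and uniforms the \emph{basic coupling}. It also shows that $K_t$ is monotone in $K_0$. In particular, $\Acc(t)=\E A(K_t)$ is nonincreasing when $K_0=\N$.

\section{Proofs for Section~\ref{sec:limit}}
\label{app:limit}

\paragraph{Basic facts.} The function $\varphi$ decreases from $c$ to $0$, so
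\begin{equation}
Cy-c\le\sum_{i\ge1}\varphi(i/y)\le Cy\qquad(y>0).
\label{eq:riemann}
\end{equation}
Convexity in $w_i$ gives $\varphi_i\le cw_i$, and concavity in $z_i$ gives $\varphi_i\le(1-a)z_i$. Given a success in state $K$, the templates outside $K$ belong to the task independently, with probabilities
\begin{equation}
v_i=\frac{aw_i}{1-(1-a)w_i}\in[aw_i,w_i].
\label{eq:tilt}
\end{equation}
Note that $2-1/s=1+\gamma$. Throughout this appendix, $m/\ell\to\infty$.

\paragraph{Truncation.} Let $J=\lceil m^{(s+1)/(s-1)}\rceil$ and $[J]=\{1,\dots,J\}$. Then $\sum_{i>J}z_i\le1/((s-1)m)$. The \emph{truncated chain} is store-on-success with every task replaced by $T\cap[J]$. It is an irreducible chain on the subsets of $[J]$. Let $\bar\Acc$ be its stationary accuracy.

By the basic coupling, the truncated chain started from $K_0\cap[J]$ solves every task that any policy solves. So $\Acc^\star\le\bar\Acc$. Conversely, the policy that stores only templates in $[J]$ follows the truncated chain with tasks thinned by the factor $\exp(-\sum_{i>J}\varphi_i)=1-o(1)$. After a change of time unit, this is the truncated chain with change rate $(1+o(1))\nu$. It therefore suffices to prove $\bar\Acc\to1$ in case (i), and $\bar\Acc\le(1+o(1))A_0$ in case (ii).

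From here to the end of the proof of Theorem~\ref{thm:limit}, the symbols $T$, $\Phi$ and $A$ refer to the truncated chain. Write $P(T)$ for the law of a task. Put $H=1+\ln J$, so that the mean time until every template in $[J]$ has changed is at most $H/\nu$. For tasks $T_1,T_2,\dots$ write $U_n=T_1\cup\dots\cup T_n$ and $U_0=\emptyset$. For independent tasks,
\[
Z_n\defeq\E\,a^{|U_n|}=\prod_{i\le J}\bigl(a+(1-a)e^{-nz_i}\bigr).
\]
By \eqref{eq:riemann} with $y=mn^{1/s}$ and the bound on $\sum_{i>J}z_i$,
\begin{equation}
\ln Z_n=-Cmn^{1/s}+O(1)\quad(1\le n\le m),\qquad Z_1=(1+o(1))A_0 .
\label{eq:Z}
\end{equation}

\begin{lemma}[Collapse]
\label{lem:empty}
From every state, the truncated chain is empty before its next success with probability at least $q$, where
\[
\ln(1/q)\le\frac{L_+^2}{2c}+o(\ell^2),\qquad L_+=\max(L,0)\le\ell .
\]
Consequently, the mean number of successes before it is empty is at most $1/q$, and the mean time until it is empty is at most $H/(\nu q)$.
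\end{lemma}

\begin{proof}
Fix $\xi\in(0,1)$, and put $h=\lfloor\xi m\rfloor$ and $c'=\varphi(\xi)$. Suppose that $j$ of the templates $1,\dots,h$ have changed and no success has yet occurred. Successes then have rate at most $e^{-c'j}$, and another of these templates changes at rate $\nu(h-j)$. So all $h$ change before a success with probability at least $e^{-S}$, where
\[
S=\sum_{j=0}^{h-1}\ln\Bigl(1+\frac{e^{-c'j}}{\nu(h-j)}\Bigr).
\]
The terms with $j>h/2$ total at most $he^{-c'h/2}/\nu=o(1)$, because $m/\ell\to\infty$. Let $L'=\ln(2/(\nu h))=L+O(1)$. Using $\ln(1+e^x)\le x_++e^{-|x|}$, the other terms total at most
\[
\sum_{j\ge0}\ln\bigl(1+e^{L'-c'j}\bigr)\le\sum_{j\ge0}(L'-c'j)_++O(1)\le\frac{L_+^2}{2c'}+O(\ell).
\]
After these $h$ changes, successes have rate at most $e^{-c'h}$. The probability of one before all of $[J]$ has changed is at most $e^{-c'h}H/\nu=o(1)$. Since $c'\to c$ as $\xi\to0$, the bound on $q$ follows.

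For the consequences, split time into rounds. A round ends at a success, or when all of $[J]$ has changed since the round began. Given the past, each round has mean length at most $H/\nu$, and with probability at least $q$ the chain is empty before the round has a success.
\end{proof}

A \emph{cycle} starts in the empty state, waits for a success, and ends when the chain is next empty. (If that success leaves the chain empty, the cycle ends at once.) Let $N\ge1$ be the number of successes in a cycle. The initial wait has mean $1/Z_1$, so renewal--reward gives
\begin{equation}
\bar\Acc\le Z_1\,\E N .
\label{eq:renewal}
\end{equation}

\begin{lemma}[Runs of successes are rare]
\label{lem:runs}
$\P(N\ge n)\le(H/\nu)^{n-1}Z_n/Z_1$ for all $n\ge1$.
\end{lemma}

\begin{proof}
The first successful task equals $T_1$ with probability $P(T_1)a^{|T_1|}/Z_1$. Suppose that the first $k$ successes of the cycle have tasks $T_1,\dots,T_k$. Until the next success the state is contained in $U_k$, so successes with task $T$ have rate at most $P(T)a^{|T\setminus U_k|}$. Without a further success, the cycle ends by the time all of $[J]$ has changed. Hence it has a next success, with task $T$, with conditional probability at most $(H/\nu)P(T)a^{|T\setminus U_k|}$. Multiply these bounds, use $\sum_{k\le n}|T_k\setminus U_{k-1}|=|U_n|$, and sum over $T_1,\dots,T_n$.
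\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}: converse]
Fix $u$ with $u_c<u<\liminf m/\ell^{1+\gamma}$, and let $n_0=\lceil\kappa_u\ell\rceil$. For small $\nu$ we have $n_0\le m$. For $2\le n\le n_0$, Lemma~\ref{lem:runs} and \eqref{eq:Z} give
\[
\ln\P(N\ge n)\le(n-1)(\ell+\ln H)-Cm(n^{1/s}-1)+O(1).
\]
In this range $(n-1)/(n^{1/s}-1)=O(\ell^\gamma)$. Also $\ln H=o(m/\ell^\gamma)$, since $m/\ell^\gamma$ is at least a constant times $m^{1/(1+\gamma)}$. Thus $(n-1)\ln H+O(1)=o\bigl(m(n^{1/s}-1)\bigr)$ uniformly in $n$, and for small $\nu$
\[
\ln\P(N\ge n)\le g(n)\defeq(n-1)\ell-Cu\ell^{1+\gamma}(n^{1/s}-1).
\]
The function $g$ is convex, with $g(2)=-\Omega(\ell^{1+\gamma})$ and $g(n_0)=-(b(u)+o(1))\ell^2$ by \eqref{eq:barrier}. Lemma~\ref{lem:empty} bounds the number of successes after the $n_0$-th, so
\[
\E N\le1+n_0\,e^{\max\{g(2),g(n_0)\}}+e^{g(n_0)}/q=1+o(1),
\]
because $b(u)>1/(2c)$. By \eqref{eq:Z} and \eqref{eq:renewal},
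\begin{equation}
\bar\Acc\le(1+o(1))A_0 .
\label{eq:collapsed}
\end{equation}
Calling live for everything gives $\Acc^\star\ge A_0$. Finally, in the basic coupling the chain started from $\emptyset$ is contained in a stationary copy, so its accuracy never exceeds $\bar\Acc$.
\end{proof}

For the other direction we show that the exponent $b(u)$ is attained. Lemma~\ref{lem:runs} is wasteful along paths on which successes are already faster than changes. We therefore stop at the point where they become slightly faster, and check that most of the weight of $Z_n$ lies on such paths.

\begin{lemma}[Rebuilding]
\label{lem:rebuild}
If $m/\ell^{1+\gamma}\to u\in(0,\infty)$, then from every state the truncated chain reaches $[J]$ in mean time at most $\exp((b(u)+o(1))\ell^2)$.
\end{lemma}

\begin{proof}
Here $J$ and $1/w_J$ are bounded by powers of $\ell$. Fix $\eta\in(0,\frac14)$, and put
\[
\kappa=\kappa_u(1-2\eta)^{-1/\gamma},\qquad n=\lceil\kappa\ell\rceil,\qquad \sigma=\nu^{-1+3\eta},\qquad W=\nu^{-1+\eta/2}.
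\]
We bound from below the probability of reaching $[J]$ within time $W$. By monotonicity we may start from $\emptyset$. With probability $e^{-\nu JW}\to1$, no template of $[J]$ changes in this time. Changes are independent of the tasks and their uniforms, so we condition on this event.

\emph{A tilted law.} Let $\Q$ give $(T_1,\dots,T_n)$ the probability $a^{|U_n|}\prod_kP(T_k)/Z_n$. Under $\Q$ the events $\{i\notin U_n\}$ are independent, and
\[
\E_\Q\Phi(U_n)=\sum_{i\le J}\varphi_i\,\frac{e^{-nz_i}}{a+(1-a)e^{-nz_i}} .
\]
Write $i=x\,mn^{1/s}$, so that $nz_i=x^{-s}$. Then $n$ times the summand is at most $\min(1,x^{-s})/a$, and it converges to
\[
\frac{(1-a)x^{-s}e^{-x^{-s}}}{a+(1-a)e^{-x^{-s}}}=-\frac{x\varphi'(x)}{s}.
\]
Integration by parts shows that this has integral $C/s$. Since $J/(mn^{1/s})\to\infty$, dominated convergence gives
\[
\E_\Q\Phi(U_n)=(1+o(1))\,\frac Cs\,mn^{-\gamma}=(1-2\eta+o(1))\ell .
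\]
The variance is at most $c$ times the mean. By Chebyshev's inequality, the event
\[
G=\{(1-3\eta)\ell\le\Phi(U_n)\le(1-\eta)\ell\}
\]
has $\Q(G)\to1$.

\emph{The first $n$ successes.} Take $(T_1,\dots,T_n)\in G$. The probability that the first $n$ successes have these tasks, and that each wait lasts at most $\sigma$, is
\[
\prod_{k=1}^n\frac{P(T_k)\,a^{|T_k\setminus U_{k-1}|}}{A(U_{k-1})}\Bigl(1-e^{-\sigma A(U_{k-1})}\Bigr)\ \ge\ \Bigl(\frac\sigma2\Bigr)^na^{|U_n|}\prod_{k=1}^nP(T_k).
\]
The inequality holds because $\sigma A(U_{k-1})\le\sigma A(U_n)\le1$ and $1-e^{-x}\ge x/2$ on $[0,1]$. Sum over $G$. With probability at least $(\sigma/2)^nZ_n\Q(G)$, the chain reaches a state with $A\ge\nu^{1-\eta}$ by time $n\sigma\le W/2$.

\emph{The rest.} From then on, by \eqref{eq:tilt}, each missing template is added at rate at least $aw_J\nu^{1-\eta}$. The probability that one is still missing at time $W$ is at most $J\exp(-aw_J\nu^{-\eta/2}/2)\to0$.

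So $[J]$ is reached within time $W$ with a probability whose logarithm is at least
\[
n(1-3\eta)\ell-Cmn^{1/s}-O(n)\ \ge\ -\bigl(b(u)+3\eta\kappa+o(1)\bigr)\ell^2 ,
\]
by \eqref{eq:Z} and \eqref{eq:barrier}. This holds from every state. Repeat over consecutive intervals of length $W=e^{O(\ell)}$, and let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}: achievability]
Let $X=J-|K|$, and let $p_j$ be the stationary probability that $X=j$. The count $X$ increases in unit steps, at rate at most $\nu J$. When $X=j\ge1$ we have $A(K)\ge a^j$, so by \eqref{eq:tilt} the count decreases at rate at least $a^{j+1}w_J$. The stationary flows between $\{X<j\}$ and $\{X\ge j\}$ are equal. Hence
\[
p_j\le p_{j-1}\,\frac{\nu J}{a^{j+1}w_J}=p_{j-1}\,\nu^{1-o(1)}e^{cj},
\]
where the $o(1)$ does not depend on $j$.

Fix $\xi\in(0,1)$ with $b(u)<(1-\xi^2)/(2c)$, and let $k=\lfloor(1-\xi)\ell/c\rfloor$. Then $p_1+\dots+p_k\le k\nu^{\xi-o(1)}\to0$, and
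\[
\ln p_k\le-(1-o(1))k\ell+\frac{ck(k+1)}2=-\frac{1-\xi^2-o(1)}{2c}\,\ell^2 .
\]
The stationary chain enters $\{X>k\}$ at rate at most $\nu Jp_k$. By Lemma~\ref{lem:rebuild}, each stay has mean length at most $\exp((b(u)+o(1))\ell^2)$. The stationary probability of $\{X>k\}$ is at most the product of these two bounds, which tends to $0$. Therefore $\bar\Acc\ge p_0\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:retry}]
Lemma~\ref{lem:harris} applies to each attempt, and failed attempts leave $K'$ unchanged. So the policy solves tasks equal to $T$ at rate at most $R\,P(T)a^{|T\setminus K'|}$, where $P$ is now the untruncated task law. Store-on-success with task rate $R$ and a library $K\supseteq K'$ solves them at rate $R\,P(T)a^{|T\setminus K|}$, which is no smaller. By thinning, we can make every solved task of the policy a success of this chain, and this preserves $K'\subseteq K$. After a change of time unit, the chain has task rate $1$ and change rate $\nu/R$. Theorem~\ref{thm:limit}(ii) bounds its long-run success rate, in the original unit, by $(1+o(1))RA_0$. This tends to $0$ because $\ln R=o(m)$.
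\end{proof}

\section{Proofs for Sections~\ref{sec:setting} and~\ref{sec:lifetime}}
\label{app:lifetime}

In this appendix $\mu<\infty$, so $\ell/s-O(1)\le L\le\ell$. The chain is untruncated unless we say otherwise. Put $I=m\nu^{-1/s}$.

\begin{lemma}[Zipf sums]
\label{lem:zipf}
For fixed $\rho>0$,
\[
\sum_{i\ge1}\frac{\nu\varphi_i}{\nu+a\rho w_i}\to\mu\rho^{-\gamma}.
\]
The terms with $i\le xI$ contribute $O(x)$, uniformly for small $\nu$.
\end{lemma}

\begin{proof}
Write $i=yI$, so that $z_i=\nu y^{-s}$. The summand divided by $\nu$ is at most $c\min\{1/(a\rho),y^{-s}\}$, and it converges to $(1-a)/(y^s+a\rho)$. We have $I\to\infty$ and $\nu I=m\nu^\gamma$. The first claim follows by dominated convergence and
\[
\int_0^\infty\frac{dy}{y^s+a\rho}=(a\rho)^{-\gamma}\frac{\pi}{s\sin(\pi/s)} .
\]
The second follows from the bound $c\nu/(a\rho)$ on each term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
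Under step audits, template $i$ enters the library at rate $aw_i$ and leaves at rate $\nu$, whatever the other templates do. As $t\to\infty$, $\E\Phi(K_t)$ therefore tends to $\sum_i\nu\varphi_i/(\nu+aw_i)$. By Jensen's inequality the accuracy is at least $\exp(-\E\Phi(K_t))$. Apply Lemma~\ref{lem:zipf} with $\rho=1$.
\end{proof}

The next two lemmas compare successes with a simpler stream of \emph{pulses}. At each pulse, every template is \emph{marked} independently. Given the pulse times, the changes and marks of different templates are independent.

\begin{lemma}[Persistence]
\label{lem:persist}
Let $\mu e^{\gamma\lambda}<\lambda$ and $\eta\in(0,1)$, and put $t_{\max}=\exp((1-\eta)L^2/(2c))$. Suppose that tasks get step audits during $[-\ell/\nu,0]$ and outcome audits afterwards, and that the agent stores all confirmed candidates and calls live otherwise. Then $\P(\Phi(K_t)\le\lambda)\to1$, uniformly in $t\in[0,t_{\max}]$ and in the library at time $-\ell/\nu$.
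\end{lemma}

\begin{proof}
Let $\rho=e^{-\lambda}$. For a small fixed $\xi>0$, put
\[
h=\lceil m\nu^{-\xi}\rceil,\qquad\beta=\nu h,\qquad\Delta=1/\beta,\qquad d_j=\rho\,w_ha^{j+1}.
\]
Call the templates $i\le h$ the \emph{head} and the others the \emph{bulk}. We have $w_h\sim\nu^{s\xi}$ and $\beta\sim e^{-L}\nu^{-\xi}$. Let $k$ be the largest integer with $d_k\ge\beta\nu^{-\xi}$, so that $ck=L-(s+2)\xi\ell+O(1)$. Choose $\xi$ so small that, for small $\nu$,
\[
ck\ge\sqrt{1-\eta/2}\;L\qquad\text{and}\qquad\Delta\ge\nu^{-1/(2s)}.
\]
Let $X_t$ be the number of missing head templates. After the step audits,
\[
\P(X_0>0)\le h\Bigl(\frac{\nu}{aw_h}+e^{-aw_h\ell/\nu}\Bigr)\to0 .
\]

\emph{A comparison process.} Let $Y_t$, $t\ge0$, be a birth--death chain on $\{0,\dots,k\}$ with $Y_0=0$. Below $k$, it moves up at each change of a head template, that is, at rate $\beta$. From $j\ge1$ it moves down at rate $d_j$. Pulses occur at rate $\rho$ during $[-\ell/\nu,0]$, and afterwards at rate $\rho$ while $Y=0$. A pulse marks bulk template $i$ with probability $aw_i$. Let $D_t$ be the set of bulk templates not marked since their last change, or since time $-\ell/\nu$ if they have not changed. Put $\Psi_t=\sum_{i\in D_t}\varphi_i$.

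On the event $X_0=0$, we couple this process with $K$ so that $X\le Y$ and $D$ contains all missing bulk templates. The coupling lasts until the first $t\ge0$ with $Y_t=k$ or $\Psi_t>\lambda$. Changes are shared, and the other transitions are matched as follows.
\begin{itemize}
\item Before time $0$, each task adds each missing template independently with probability $aw_i$. Take the pulses to be the tasks, thinned to rate $\rho$.
\item When $Y=0$, we have $A(K)\ge\rho$. So each pulse can be made a success. By \eqref{eq:tilt}, the marks can be drawn so that every marked template is in $K$ afterwards.
\item When $X=Y=j\ge1$, we have $A(K)\ge\rho a^j$. A given missing head template is then restored at rate at least $d_j$, so each down-step of $Y$ can be matched with a success that lowers $X$.
\end{itemize}
All remaining transitions run independently, and they preserve both relations. It suffices to show that, with probability tending to $1$, we have $Y_t=0$ at the given time and the coupling lasts beyond $t_{\max}$.

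\emph{The head.} Started from $0$, the chain $Y$ is stochastically below its stationary law. Since $\beta/d_j\le\nu^\xi a^{k-j}$ for $j\le k$, this gives, for all $t$,
\[
\P(Y_t>0)\le2\nu^\xi,\qquad\P(Y_t\ge k-1)\le2a^{k(k-1)/2}.
\]
The expected number of jumps to $k$ by time $t_{\max}$ is thus at most $2\beta t_{\max}a^{k(k-1)/2}$. This tends to $0$ by the choice of $\xi$.

\emph{The pulses are regular.} Fix $\eps\in(0,\frac12)$ such that $\rho'=(1-2\eps)\rho$ satisfies $\mu\rho'^{-\gamma}<\lambda$. Consider the windows $[j\Delta,(j+1)\Delta]$, $j\in\mathbb Z$, that lie in $[-\ell/\nu,t_{\max}+\Delta]$. There are $e^{O(\ell^2)}$ of them.

In a window after time $0$, the number of up-steps of $Y$ is dominated by $\Poi(1)$, and the number of down-steps exceeds it by at most $k$. While $Y>0$, down-steps have rate at least $d_k\ge\nu^{-\xi}/\Delta$. So the probability that $Y>0$ for more than time $\eps\Delta$ in the window is at most
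\[
\P\bigl(\Poi(1)>\ell^3\bigr)+\P\bigl(\Poi(\eps\nu^{-\xi})\le k+\ell^3\bigr)=O(e^{-\ell^3}).
\]
Otherwise, and in every window before time $0$, the number of pulses given $Y$ is Poisson with mean at least $(1-\eps)\rho\Delta$. It is then below $\rho'\Delta$ with probability $e^{-\Omega(\Delta)}$. By a union bound, with probability tending to $1$ every window has at least $\rho'\Delta$ pulses. Condition on such pulse times.

\emph{The bulk.} Take a window $[t',t'+\Delta]$ with $t'\ge0$. Bulk template $i$ can lie in $D$ during this window only in three ways. It changes in the window; or it does not change in $[t'-\ell/\nu,t']$; or its last change before $t'$ is at $t'-y$ with $y\le\ell/\nu$, and none of the pulses in $(t'-y,t']$ marks it. There are at least $\rho'(y-\Delta)_+$ such pulses. The total probability is at most
\[
\nu\Delta+e^{-\ell}+\int_0^\infty\nu e^{-\nu y}e^{-a\rho'w_i(y-\Delta)_+}\,dy\ \le\ \frac2h+\nu+\frac{\nu}{\nu+a\rho'w_i}.
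\]
Let $S$ be the sum of $\varphi_i$ over the templates that lie in $D$ at some time in the window. By \eqref{eq:riemann} and Lemma~\ref{lem:zipf},
\[
\E S\le(2/h+\nu)Cm+\mu\rho'^{-\gamma}+o(1)=\mu\rho'^{-\gamma}+o(1),
\]
which stays a fixed amount below $\lambda$. The summands of $S$ are independent and at most $\varphi_h\le\nu^{s\xi}$. Bernstein's inequality gives $\P(S>\lambda)\le\exp(-\Omega(\nu^{-s\xi}))$. A union bound over the windows shows that $\Psi\le\lambda$ throughout $[0,t_{\max}]$ with probability tending to $1$.
\end{proof}

For the matching upper bound, start from $K_0=\N$ with outcome audits. Call $\lambda\ge0$ \emph{forced} if there is a $\tau_0\ge0$ such that, for every fixed $\tau_1>\tau_0$,
\[
\P\bigl(\Phi(K_t)\ge\lambda\text{ for all }t\in[\tau_0/\nu,\tau_1/\nu]\bigr)\to1 .
\]

\begin{lemma}[Erosion]
\label{lem:erode}
Let $\mu>0$. If $\lambda$ is forced, so is every $\lambda'\in[0,\mu e^{\gamma\lambda})$.
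\end{lemma}

\begin{proof}
Let $\rho=e^{-\lambda}$, and take $\tau_0$ from the definition. From time $\tau_0/\nu$, let pulses occur at rate $\rho$ and mark template $i$ with probability $v_i$. Let $D_t$ be the set of templates that have changed after $\tau_0/\nu$ and have not been marked since their last change. While $\Phi(K)\ge\lambda$, successes have rate at most $\rho$. By \eqref{eq:tilt}, each success can then be made a pulse at which $K$ gains exactly the marked templates that it lacked. Hence, for every fixed $\tau_1$, with probability tending to $1$ the sets $D_t$ and $K_t$ are disjoint up to time $(\tau_1+1)/\nu$.

Fix $x>0$, $M>0$ and $\eps\in(0,1)$. For $i>xI$ we have $v_i\le w_i\le\nu x^{-s}$ and $v_i=(1+o(1))aw_i$, uniformly in $i$. By the law of large numbers, with probability tending to $1$ every interval of length $y$ before time $(\tau_1+1)/\nu$ has at most $\rho y+\eps/\nu$ pulses. Condition on such pulse times.

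Cover $[(\tau_0+M)/\nu,\tau_1/\nu]$ by consecutive windows of length $\eps/\nu$. Template $i>xI$ lies in $D$ throughout a window if its last change before the window was a time $y\le M/\nu$ earlier, and it is not marked from then until the window ends. This has probability at least
\[
\int_0^{M/\nu}\nu e^{-\nu y}(1-v_i)^{\rho y+2\eps/\nu}\,dy\ \ge\ (1-2\eps x^{-s})(1-e^{-M})\,\frac{(1-o(1))\,\nu}{\nu+a\rho w_i}.
\]
Let $S$ be the sum of $\varphi_i$ over the templates $i>xI$ that lie in $D$ throughout the window. By Lemma~\ref{lem:zipf}, we can choose $x$ small, $M$ large and then $\eps$ small, all independently of $\tau_1$, so that $\liminf\E S>\lambda'$. The summands are independent and $O(\nu)$, so $\mathrm{Var}\,S=O(\nu)\,\E S$. Chebyshev's inequality gives $\P(S\ge\lambda')\to1$. The number of windows is bounded, so $\lambda'$ is forced, with starting time $\tau_0+M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifetime}]
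By Theorem~\ref{thm:optimal}, $\Acc(t)=\E e^{-\Phi(K_t)}$.

\emph{Upper bound on the plateau, and part (ii).} Since $\Acc$ is nonincreasing and $\nu t\to\infty$, we have $\limsup\Acc(t)\le e^{-\lambda}$ for every forced $\lambda$. The value $0$ is forced. Let $\Lambda$ be the supremum of the forced values. If $\mu>0$ and $\Lambda<\infty$, Lemma~\ref{lem:erode} gives $\mu e^{\gamma\Lambda}\le\Lambda$. For $\mu>1/(e\gamma)$ this is impossible, so $\Lambda=\infty$ and (ii) follows. For $0<\mu<1/(e\gamma)$ it gives $\Lambda\ge\lambda_\mu$, so $\limsup\Acc(t)\le e^{-\lambda_\mu}$. For $\mu=0$ this last bound is trivial.

\emph{Lower bound on the plateau.} Let $\mu<1/(e\gamma)$. Every $\lambda\in(\lambda_\mu,1/\gamma]$ satisfies $\mu e^{\gamma\lambda}<\lambda$. The perfect library contains the library that the agent of Lemma~\ref{lem:persist} has at time $0$. By monotonicity, $\liminf\Acc(t)\ge e^{-\lambda}$ whenever $\ln t\le(1-\eta)L^2/(2c)$. Let $\lambda\downarrow\lambda_\mu$.

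\emph{Collapse.} The accuracy is at most that of the truncated chain started from $[J]$. Run this chain and a stationary copy in the basic coupling. Once the first has been empty, it stays inside the second. By Lemma~\ref{lem:empty} and Markov's inequality,
\[
\Acc(t)\le\frac{H}{\nu qt}+\bar\Acc .
\]
The second term tends to $0$ by \eqref{eq:collapsed}. Since $L\ge\ell/s-O(1)$, we have $\ln(H/(\nu q))\le(1+o(1))L^2/(2c)$. So the first term tends to $0$ when $\ln t\ge(1+\eta)L^2/(2c)$.
\end{proof}

\section{Proofs for Section~\ref{sec:recipe}}
\label{app:recipe}

\begin{proof}[Proof of Theorem~\ref{thm:recipe}: converse]
Run the policy and two truncated chains $K^+$ and $K^\circ$, both started from $[J]$, in the basic coupling. Draw the labels of each step audit from their conditional law, using extra randomness. Reset $K^+$ to $[J]$ just after each step audit, and never reset $K^\circ$. By Lemma~\ref{lem:harris}, $K^+$ always contains $K'\cap[J]$ and solves every task that the policy solves.

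We also have $K^\circ\subseteq K^+$. The two chains agree before the first reset. They agree again from any time at which $K^+$ is empty until the next reset. So each success of $K^+$ that $K^\circ$ does not share occurs after some reset, and no later than the following reset or emptying. Resets are stopping times. By Lemma~\ref{lem:empty}, applied to the chain continued without further resets, each reset accounts for at most $1/q$ such successes in conditional expectation. The long-run accuracy of the policy is therefore at most
\[
\bar\Acc+\theta/q .
\]
The first term tends to $0$ by \eqref{eq:collapsed}. The second does too, because $\ln(1/q)\le(1+o(1))L^2/(2c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recipe}: achievability]
The share of time spent on step audits is at most $(\ell/\nu)\exp(-(1-\frac\eta2)L^2/(2c))$. Since $\ell=o(L^2)$, this is at most $\exp(-(1-\eta)L^2/(2c))$ for small $\nu$. Fix $\lambda\in(\lambda_\mu,1/\gamma]$, and apply Lemma~\ref{lem:persist} to each period, with $\eta/2$ in place of $\eta$. The lemma holds for any library at the start of the period. So the accuracy is at least $e^{-\lambda}-o(1)$, uniformly over all times outside the bursts. The bursts take a vanishing share of the time. Let $\lambda\downarrow\lambda_\mu$.
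\end{proof}

\end{document}
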